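# The Smallest Disconnected Sparse Subspace Clustering Graph in General Position Has $2d+(1+o(1))\sqrt{2d}$ Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Subspace Clustering (SSC) links each data point to the points used in its representation of least $L^1$ norm. For points in general position in a $d$-dimensional subspace, Nasihatkon and Hartley proved that the resulting graph is connected when $d=2,3$, and that it can be disconnected when $d=4$. We determine, up to lower-order terms, how many points a disconnected graph requires. In every dimension, the graph of $n>d$ noiseless points in general position is connected whenever $n\le 2d+\sqrt{2d}$. For all sufficiently large $d$, we construct $2d+\sqrt{2d}+O(\sqrt d/\log d)$ unit vectors in general position whose graph is disconnected and stays so under small perturbations. Both terms of the bound are therefore sharp, including their constants. We also strengthen the low-dimensional theorem: for $d=2,3$ and points in general position, the graph is $d$-connected, which is best possible.

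## 1. Introduction

Subspace clustering is the task of grouping data drawn from a union of linear subspaces. It arises in motion segmentation, face clustering and image representation. The SSC method of Elhamifar and Vidal [6] reduces it to a problem on a graph. Given points $x_1,\dots,x_n$, one solves for each $i$

$$L_i=\min\Big\{\|a\|_1 : x_i=\sum_{j\ne i}a_jx_j\Big\}. \tag{1}$$

The indices in the support of the minimizer are the *neighbours* of $i$. The *SSC graph* is the undirected graph joining each node to its neighbours.

No edge joins different subspaces if these are independent [6], or if they satisfy weaker geometric conditions [13]. For the components to be the true clusters, the graph must also be connected within each subspace. Nasihatkon and Hartley [11] proved this for points in general position in dimensions 2 and 3, and gave a counterexample in dimension 4. For $d>4$ they described, without proof, counterexamples whose size is exponential in $d$.

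Later papers addressed the difficulty by regularization [7] or by merging components [14]. Wang, Wang and Singh [14] observe that in general position every component has at least $d+1$ points, which gives connectivity for $n\le 2d+1$. We know of no better published guarantee that holds in all dimensions under general position alone.

Let $N(d)$ be the least number of points in general position in $\mathbb R^d$ whose SSC graph is disconnected. The theorem of [11] says that $N(2)=N(3)=\infty$. Our main result, Theorems 5 and 11 together, is

$$2d+\sqrt{2d}\;<\;N(d)\;\le\;2d+\sqrt{2d}+O\!\left(\frac{\sqrt d}{\log d}\right).$$

The lower bound holds for every $d\ge2$. The upper bound holds for all sufficiently large $d$, even if the points must be unit vectors. In addition, Theorem 4 shows that for $d=2,3$, again in general position, the graph stays connected when any $d-1$ nodes are deleted.

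The lower bound combines the trace inequality behind the Welch bound [15] with a known bound on total $L^1$ sensitivity (see [17]). Most of the work lies in the matching construction. It is modelled on equiangular tight frames made of regular simplices [8, 9]. These frames are far from general position, and perturbing them changes the solutions of the problem dual to (1). We control this change using the idea of Alman and Williams [1] that a Hadamard matrix can agree in most entries with a matrix of very low rank.

## 2. Basic conventions

A *configuration* is an indexed family $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, with $n>d\ge2$. It is *redundant* if it spans $\mathbb R^d$ after the removal of any one point. We write $X_\pm=\{\pm x_i\}$.

We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\mathbf 1_B=\sum_{j\in B}e_j$. The orthogonal projection on a subspace $E$ is $\Pi_E$. The value of a linear functional $\nu$ at $x$ is $\langle\nu,x\rangle$. A *Hadamard matrix* is a square matrix with entries $\pm1$ and orthogonal columns. Logarithms are natural.

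## 3. Preparation

Let $X$ be redundant. By linear programming duality,

$$L_i=\max\{\langle\nu,x_i\rangle : |\langle\nu,x_j\rangle|\le1\text{ for all }j\ne i\}. \tag{2}$$

A maximizer is called a *certificate* of $i$. Geometrically, it defines a supporting hyperplane of the convex hull of $\{\pm x_j:j\neq i\}$ at the point where the ray through $x_i$ leaves this hull [5, 11, 13]. A feasible $a$ and a feasible $\nu$ are both optimal exactly when

$$\langle\nu,x_j\rangle=\operatorname{sgn}a_j\quad\text{whenever }a_j\ne0. \tag{3}$$

Applying an invertible linear map $T$ to $X$ leaves the minimizers unchanged and replaces each certificate $\nu$ by $\nu\circ T^{-1}$.

The following is a form of the classical sensitivity analysis of linear programs [16].

**Proposition 1.** *Let $X$ be redundant, let $X^{(l)}\to X$, and let $\nu^{(l)}$ be a certificate of $i$ in $X^{(l)}$.*

*(a) The sequence $\nu^{(l)}$ is bounded, and its limit points are certificates of $i$ in $X$.*

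*(b) Suppose that $x_j^{(l)}=x_j+\delta_l\Delta_j$ with $\delta_l\downarrow0$, and that (1) has a unique minimizer $a$ for $X$. Put $z=\Delta_i-\sum_ja_j\Delta_j$. Then every limit point maximizes $\langle\nu,z\rangle$ among the certificates of $i$ in $X$.*

*Proof.* A basis chosen among the $x_j$, $j\neq i$, remains a basis with bounded inverse near $X$. This bounds both $\nu^{(l)}$ and the minimizers $a^{(l)}$. Any limit of the pairs $(a^{(l)},\nu^{(l)})$ is feasible with equal objective values, hence optimal. This proves (a).

In (b), uniqueness gives $a^{(l)}\to a$, so $z^{(l)}=\Delta_i-\sum_j a_j^{(l)}\Delta_j\to z$. We have

$$\sum_j a^{(l)}_jx_j=x_i+\delta_lz^{(l)},\qquad x_i^{(l)}=\sum_ja_jx_j^{(l)}+\delta_lz .$$

Apply any certificate $\nu$ of $i$ in $X$ to the first identity, and $\nu^{(l)}$ to the second. This gives

$$L_i+\delta_l\langle\nu,z^{(l)}\rangle\le L_i^{(l)}\le L_i+\delta_l\langle\nu^{(l)},z\rangle .$$

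Subtract $L_i$, divide by $\delta_l$ and pass to the limit. $\square$

## 4. Connectivity on a single subspace

### 4.1. Statement of the problem

We identify the subspace with $\mathbb R^d$. A configuration is in *general position* if it satisfies the following two assumptions.

**Assumption 1.** Any $d$ of its points are linearly independent.

**Assumption 2.** A hyperplane that misses the origin contains at most $d$ points of $X_\pm$.

These are the assumptions of [11], with the second stated for signed points, as uniqueness of the neighbours requires. They are invariant under invertible linear maps and sign changes. They hold on a dense set of configurations, and also on a dense set of configurations of unit vectors, since the points can be chosen one at a time avoiding finitely many hyperplanes.

**Lemma 2.** *In general position, (1) and (2) have unique solutions $a^i$ and $\nu_i$. The neighbour set $\mathcal N_i$ has $d$ elements and equals $\{j\ne i:|\langle\nu_i,x_j\rangle|=1\}$.*

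*Proof.* By Assumption 1, every minimizer has at least $d$ nonzero entries. By Assumption 2, every certificate has modulus 1 at no more than $d$ points. By (3), the two sets coincide for every choice of minimizer and certificate. These $d$ points form a basis, so they determine the minimizer, and (3) then determines the certificate. $\square$

### 4.2. Neighbourhood cones

Following [11], the *neighbourhood cone* $\Gamma_i$ is the cone generated by the points $\operatorname{sgn}(a^i_j)x_j$, $j\in\mathcal N_i$. It contains $x_i$ in its interior. The next lemma is the part of [11, Theorem 5] that we need, with the case of equal neighbour sets made explicit.

**Lemma 3.** *Let $X$ be in general position, and let $i\ne j$ be non-adjacent. If $\Gamma_i$ and $\Gamma_j$ have a common interior point, then $\mathcal N_i=\mathcal N_j$.*

*Proof.* Such a point $y$ is a strictly positive combination of the generators of $\Gamma_j$, with coefficient sum $\langle\nu_j,y\rangle$. Since $i\notin\mathcal N_j$, we get $\langle\nu_i,y\rangle\le\langle\nu_j,y\rangle$. By symmetry, equality holds. Thus $\nu_i$ equals 1 on every generator of $\Gamma_j$, and Lemma 2 applies. $\square$

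### 4.3. Higher connectivity for 2D and 3D

We pass a hyperplane through the deleted nodes, as in Balinski's theorem [2], and then use a closest-pair argument in the manner of Frankel [10].

**Theorem 4.** *Let $d\in\{2,3\}$ and let $X\subset\mathbb R^d$ be in general position. Its SSC graph stays connected after the deletion of any set of at most $d-1$ nodes.*

*Proof.* Suppose that $[n]$ is partitioned into $S,I_1,I_2$, where $|S|\le d-1$, the sets $I_1,I_2$ are nonempty, and no edge joins $I_1$ to $I_2$. By Assumption 1, some linear functional $\gamma$ vanishes at $x_i$ exactly when $i\in S$. After changing signs, we may assume $\gamma(x_i)>0$ for $i\notin S$.

For $i\notin S$ put $P_i=\Gamma_i\cap\{\gamma=1\}$. This is a possibly unbounded polygon or interval that contains no line. The point $\bar x_i=x_i/\gamma(x_i)$ lies in its interior. Its vertices lie on extreme rays of $\Gamma_i$, so each has the form $\bar x_j$ with $j\in\mathcal N_i\setminus S$. Hence every vertex of $P_i$ is interior to some $P_j$ with $j$ in the same part as $i$.

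For $i\in I_1$ and $j\in I_2$, the interiors of $P_i$ and $P_j$ are disjoint. Otherwise Lemma 3 would give $\mathcal N_i=\mathcal N_j\subset S$, although $|\mathcal N_i|=d$.

Choose $i\in I_1$, $j\in I_2$, $p\in P_i$ and $q\in P_j$ minimizing $\|p-q\|$. The minimum exists because the sets are polyhedra. We may take one of $p,q$ to be a vertex. This is clear for intervals. For polygons, $P_i$ and $P_j$ have parallel supporting lines at $p$ and $q$. If neither point is a vertex, we slide both along these lines until one is.

Say $p$ is a vertex, so that it is interior to $P_{i'}$ for some $i'\in I_1$. If $p\ne q$, then $P_{i'}$ is closer to $P_j$ than $P_i$ is. If $p=q$, the interiors of $P_{i'}$ and $P_j$ meet. Both cases are contradictions. $\square$

The number $d-1$ cannot be increased. Add a very short generic vector to a configuration in general position. All the old certificates have modulus less than 1 on it, so no point uses it as a neighbour. Deleting its $d$ neighbours isolates it.

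### 4.4. A proof for all dimensions

**Theorem 5.** *Let $d\ge2$, and let $X$ consist of $n>d$ points in general position in $\mathbb R^d$. If its SSC graph has $K$ components, then $E=n-Kd$ is positive and*

$$E(E-1)\ge K(K-1)d .$$

*In particular, the graph is connected whenever $n\le2d+\sqrt{2d}$.*

*Proof.* Put $w_i=1/(1+L_i)$ and $R=\sum_iw_i$. We bound $R$ from both sides.

Let $C$ be the $n\times n$ matrix with rows $a^i$ and zero diagonal. Given a component and a functional $\gamma$, consider the vector equal to $\gamma(x_j)$ on that component and zero elsewhere. It lies in the kernel of $I-C$. Every component spans $\mathbb R^d$ by Lemma 2, so $\operatorname{rank}(I-C)\le E$.

Each row of $\operatorname{diag}(w)(I-C)$ has $L^1$ norm 1, so all its eigenvalues have modulus at most 1. At most $E$ of them are nonzero, and their sum is the trace $R$. Therefore

$$0<R\le E. \tag{4}$$

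Next let $M_{ij}=\sqrt{w_iw_j}\,\langle\nu_i,x_j\rangle$. This matrix has rank at most $d$. Its diagonal entries are $w_iL_i=1-w_i$, and $M_{ij}^2\le w_iw_j$ for $i\neq j$. Cauchy–Schwarz applied to its singular values gives $(\operatorname{tr}M)^2\le d\sum_{i,j}M_{ij}^2$. Hence

$$(n-R)^2\le d\Big(\sum_i(1-w_i)^2+\sum_{i\ne j}w_iw_j\Big)=d(n-2R+R^2). \tag{5}$$

The right side minus the left side equals $(d-1)R^2+2(n-d)R-n(n-d)$, which increases for $R\ge0$. By (4), inequality (5) remains true with $E$ in place of $R$. It then reads $K^2d\le Kd+E^2-E$, as claimed. For $K\ge2$ this gives $n>2d+\sqrt{2d}$. $\square$

## 5. A counterexample of asymptotically optimal size

The counterexample consists of a configuration of about $d+\sqrt{d/2}$ points and an isometric copy of it. We must arrange that the certificates of each half have modulus less than 1 on the other half.

We start from a direct sum of simplices and perturb it so that its certificates take prescribed values. We then split the space in two. On one part, Hadamard matrices keep the cross terms just below 1. On the other part, the certificates lie close to a subspace of half the dimension, which lets us make the cross terms negligible.

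Throughout, $d$ is sufficiently large and $\ell=\log d$.

### 5.1. Hadamard matrices and a low-degree approximation

For every prime $p\equiv3\pmod4$ there is a Hadamard matrix of order $p+1$ [12]. The number of such primes up to $x$ is $\frac12\operatorname{li}(x)+O(x/\log^{11}x)$ [4]. So for large $x$ there is a Hadamard order $\mathrm{ord}(x)$, divisible by 4, in the interval $[(1-\log^{-9}x)x,\,x]$.

Choose $m=4^k$ with $d^{2/5}/4<m\le d^{2/5}$, and put

$$x_0=\frac{\sqrt{d/2}}{m},\qquad h=\mathrm{ord}\big((1-\ell^{-1})x_0\big),\qquad h'=\mathrm{ord}\big((1-\ell^{-8})x_0^2/h\big).$$

Let $H$ and $H'$ be Hadamard matrices of orders $h$ and $h'$. Both orders are $\Theta(d^{1/10})$. With $b=2hm$, $r=h'm$ and $D=d-rb$, we have

$$\sqrt{h/h'}=1-\ell^{-1}+O(\ell^{-8}),\qquad r=\sqrt{d/2}\,\big(1+O(\ell^{-1})\big),\qquad D=(1+o(1))\,\ell^{-8}d. \tag{6}$$

Let $\Sigma=\{\pm1\}^{2k}$ with coordinatewise multiplication, so that $|\Sigma|=m$. Write $\chi_S(\xi)=\prod_{l\in S}\xi_l$, and let $w(\xi)$ count the entries of $\xi$ equal to $-1$. We use the classical symmetric bent function

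$$f(\xi)=(-1)^{\lfloor w(\xi)/2\rfloor}=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^{w(\xi)}\big).$$

The symmetric matrix $F(\xi,\xi')=f(\xi\xi')$ has eigenvectors $\chi_S$, with eigenvalues $\operatorname{Re}\big((1-\mathrm i)(2\mathrm i)^k(-\mathrm i)^{|S|}\big)=\pm\sqrt m$. Thus $F$ is a Hadamard matrix and $F\mathbf 1=\pm\sqrt m\,\mathbf 1$.

The next lemma is the interpolation idea of [1], in the form we need.

**Lemma 6.** *There are a family $\mathcal F$ of $d^{o(1)}$ proper subsets of $[2k]$ and a nowhere zero function $P=\sum_{S\in\mathcal F}P_S\chi_S$ such that $\tilde f=\operatorname{sgn}P$ differs from $f$ on a fraction $O(\ell^{-8})$ of $\Sigma$.*

*Proof.* Let $t=\lceil k^{3/4}\rceil$. Take a polynomial in $w$ whose roots are simple and are exactly the half-integers in $[k-t,k+t]$ across which $(-1)^{\lfloor w/2\rfloor}$ changes sign. Choose its sign to agree with $f$ on this interval. Its degree is at most $2t<2k$. As a function on $\Sigma$, it therefore involves only sets with $|S|\le2t$. There are at most $(2k+1)^{2t}=d^{o(1)}$ of these, because $k=\Theta(\ell)$. By Hoeffding's inequality, $|w-k|>t$ on a fraction at most $2e^{-t^2/k}\le2e^{-\sqrt k}$ of $\Sigma$. $\square$

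### 5.2. The model configuration

Divide the $d$ coordinates into *blocks* of three kinds.

- There are $r$ *large blocks* of size $b$, labelled $A=(u,y)$ with $u\in\mathbb Z_{h'}$ and $y\in\Sigma$. Those with the same $u$ form *group* $u$. The coordinates of a large block are called *main* and are labelled $(\beta,v,\xi)\in\{\pm1\}\times[h]\times\Sigma$. Groups $u,u'$ are *adjacent* if $u-u'\in\{\pm1,\dots,\pm h/2\}$. Since $h<h'$, there is a bijection $\iota_u$ from the groups adjacent to $u$ onto $[h]$. Large blocks in adjacent groups are *partners*.
- Group $u$ has one *helper block* for every triple $(u',S,S')$ with $u'$ adjacent to $u$ and $S,S'\in\mathcal F$. A helper block is a single coordinate $c$. In all there are $hh'|\mathcal F|^2=d^{1/5+o(1)}$ helpers.
- The remaining $(1-o(1))D$ coordinates form $O(\sqrt D)$ *padding blocks*. Their sizes are odd, at least 3, and $O(\sqrt D)$.

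By (6), the total number of blocks is

$$\rho=\sqrt{d/2}+O(\sqrt d/\ell). \tag{7}$$

The *model* consists of the points $x_j=e_j$, $j\in[d]$, and one *pivot* $x_{p_B}=-\mathbf 1_B$ for every block $B$. It is redundant and has $d+\rho$ points. A pivot is regarded as a point of its block, but is not counted in $|B|$.

A function on a large block is *odd* if changing the sign of $\beta$ negates it. Odd functions sum to zero. Let $s_A$ be the odd function $\beta\chi_{[2k]}(\xi)$ on $A$. For partners $A=(u,y)$ and $A'=(u',y')$, define a function on $A$ by

$$g_{AA'}(\beta,v,\xi)=\beta\,H(v,\iota_u(u'))\,f(\xi y').$$

Define $\tilde g_{AA'}$ in the same way using $\tilde f$. All these functions are extended by zero outside $A$. As $A'$ runs over the $hm$ partners of $A$, the $g_{AA'}$ form an orthogonal basis of the odd functions on $A$, each of squared norm $b$.

For the helper $c=(u',S,S')$ of group $u$, define $\varphi_c$ on the main coordinates of group $u$, and $\zeta_c$ on those of group $u'$, by

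$$\begin{aligned}\varphi_c(u,y;\beta,v,\xi)&=\beta\,H(v,\iota_u(u'))\,\chi_S(\xi)\,\chi_{S'}(y),\\ \zeta_c(u',y';\beta',v',\xi')&=P_SP_{S'}\,\beta'\,H(v',\iota_{u'}(u))\,\chi_S(y')\,\chi_{S'}(\xi').\end{aligned}$$

Both are odd on each block. Moreover, $\varphi_c$ takes values $\pm1$ and is orthogonal to every $s_A$, since $S\ne[2k]$. Summing over $S$ and $S'$ shows that, for a main coordinate $i$ of a block $A$ in group $u$ and a coordinate $j$ of a partner $A'$,

$$\operatorname{sgn}\sum_{c\text{ in group }u}\varphi_c(i)\,\zeta_c(j)=\tilde g_{AA'}(i)\,\tilde g_{A'A}(j). \tag{8}$$

Finally, let $\psi_c$ equal $\varphi_c+\frac12$ on the main coordinates of group $u$, and zero elsewhere.

### 5.3. Prescribing the certificates

The model has many certificates. We now choose a perturbation that selects particular ones.

**Lemma 7.** *There is a sequence of configurations in general position, converging to the model, whose certificates converge to functionals $\nu_i$ with the following values on the model.*

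*(a) If $i$ is a point of block $B$, then $\nu_i$ is $|B|$ at $i$, is $-1$ at the other points of $B$, and has modulus at most 1 elsewhere.*

*(b) On the coordinates of each large block other than its own, $\nu_i$ is odd with values $\pm1$. For $i$ in a padding block, these values depend only on that block.*

*(c) If $i$ is a main coordinate of $A$, then $\nu_i$ equals $\tilde g_{AA'}(i)\tilde g_{A'A}$ on each partner $A'$, and $-s_{A'}$ on every other large block $A'\ne A$.*

*Along the sequence, $x_j=e_j$ for $j\in[d]$, and $x_{p_c}=-e_c-\varepsilon(\psi_c+o(1))$ for each helper $c$, where $\varepsilon\downarrow0$.*

*Proof.* In this proof $d$ is fixed, and implied constants may depend on it.

*Step 1: perturbation within the groups.* For small $\varepsilon>0$, move the pivots of each group to

$$-x_{p_A}=\mathbf 1_A+\varepsilon\sum_{A'\ne A}s_{A'}+\varepsilon\sum_ce_c,\qquad -x_{p_c}=e_c+\varepsilon\psi_c, \tag{9}$$

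where the sums run over the large blocks and helpers of that group. The result $X^\varepsilon$ is a direct sum, with one summand for each group and one for each padding block.

A linear dependency $\sum_j\lambda_jx_j=0$ is determined by its pivot coefficients $\tau_B=\lambda_{p_B}$. For each $i$ we give coefficients $\tau_B(i)$ for which $\lambda_i>0$ and $a_j=-\lambda_j/\lambda_i$ is the unique minimizer of (1). By (3), it suffices to check two things. The support of $a$ must be linearly independent. Some functional must equal $-\operatorname{sgn}\lambda_j$ on this support and have modulus less than 1 at all other points $j\neq i$. We take this functional to vanish on the other summands.

First let $i$ be a point of a large block $A$, and set $\varphi_c(p_A)=-1$. Take $\tau_A=1$, take $\tau_c=-\frac\varepsilon2(1-\varphi_c(i))$ for the helpers of its group, and take all other $\tau_B=0$. Within the group, the dependency is as follows.

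| Points | Coefficients $\lambda$ |
|---|---|
| $A$ and $p_A$ | $1+O(\varepsilon^2)$ |
| coordinates of $A'\ne A$ | $\varepsilon s_{A'}+O(\varepsilon^2)$ |
| $p_{A'}$, $A'\neq A$ | $0$ |
| $(c,p_c)$ with $\varphi_c(i)=1$ | $(\varepsilon,0)$ |
| $(c,p_c)$ with $\varphi_c(i)=-1$ | $(0,-\varepsilon)$ |

The support of $a$ omits exactly one point from each block of the group. For small $\varepsilon$ it is therefore a basis of the summand. Let $\nu$ equal $-\operatorname{sgn}\lambda_j$ on it.

As $\varepsilon\to0$, the values of $\nu$ tend to $b$ at $i$ and to $0$ at each $p_{A'}$ with $A'\ne A$. For the helpers, (9) gives

$$\langle\nu,x_c\rangle+\langle\nu,x_{p_c}\rangle=-\varepsilon\langle\nu,\psi_c\rangle .$$

The blocks $A'\neq A$ contribute nothing to $\langle\nu,\psi_c\rangle$, because $s_{A'}\perp\psi_c$. So $\langle\nu,\psi_c\rangle$ tends to $(b+1)\varphi_c(i)+\frac12$ if $i$ is main, and to $-b/2$ if $i=p_A$. In both cases its sign is $\varphi_c(i)$.

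If $\varphi_c(i)=1$, then $\langle\nu,x_c\rangle=-1$, so the value at the omitted point $p_c$ is slightly below 1. If $\varphi_c(i)=-1$, then $\langle\nu,x_{p_c}\rangle=1$, so the value at the omitted point $c$ is slightly above $-1$. All the required strict inequalities hold.

Next let $i\in\{c,p_c\}$. Take $\tau_c=1$ and all other $\tau_B=0$. Then $\lambda$ is 1 at $c$ and $p_c$, and is $\varepsilon\psi_c$ on the main coordinates. The support of $a$ is linearly independent. Let $\nu$ be $-\varphi_c$ on the main coordinates of the group, $-1$ at the other point of $\{c,p_c\}$, and zero on the other helper coordinates. Its values at all remaining pivots are $O(\varepsilon)$, as required.

If $i$ lies in a padding block $B$, its summand has only one dependency up to scale, and we take $\tau_B=1$.

By (3), every certificate in $X^\varepsilon$ has the values claimed in (b) and (c) on the large blocks of its own summand.

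*Step 2: perturbation between the summands.* Move each pivot $x_{p_B}$ by $\delta z_B$, where $z_B$ is supported on the large blocks outside the summand of $B$ and is odd on each. The vector $z$ in Proposition 1(b) is then a positive multiple of

$$z(i)=\sum_B\tau_B(i)z_B .$$

In group $u$, begin with the choice

$$z_c=\frac2\varepsilon\zeta_c,\qquad z_A=\sum_c\zeta_c-{\sum}'s_{A'},$$

where $\sum'$ runs over the large blocks of the groups neither equal nor adjacent to $u$. For padding blocks begin with $z_B=0$. For a main coordinate $i$ of $A$, this gives

$$z(i)=\sum_c\varphi_c(i)\zeta_c-{\sum}'s_{A'}.$$

By (8), the signs of this vector are those prescribed in (c) outside group $u$.

For any point $i$ and any main coordinate $j$ outside its summand, $z(i)_j$ is a nonzero linear form in the family $(z_B)$. A small generic change of this family, preserving supports and oddness, makes all these numbers nonzero and keeps the signs already arranged.

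A certificate of $i$ in $X^\varepsilon$ is a certificate in its own summand, extended to the other summands by any functional of modulus at most 1 on their points. One admissible extension is $\operatorname{sgn}z(i)$ on the main coordinates and zero on the other coordinates. Indeed, by oddness its values at the pivots are $O(\varepsilon)$. Hence every certificate maximizing $\langle\nu,z(i)\rangle$ equals $\operatorname{sgn}z(i)$ on the large blocks of the other summands. These maximizers satisfy (b) and (c).

*Step 3: the limit.* By Proposition 1(b), for sufficiently small $\delta>0$ all certificates lie within $\varepsilon$ of such maximizers. By Proposition 1(a), they lie within $2\varepsilon$ of them after a further small move into general position. Since general position is invariant under linear maps, this move need only affect the pivots. We make both moves smaller than $\varepsilon^2$.

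Let $\varepsilon\to0$ and pass to a subsequence on which all certificates converge. The limits satisfy (b) and (c). They are certificates of the model by Proposition 1(a), so (3) gives (a). $\square$

### 5.4. Decomposition of the certificates

Let $Z\subset\mathbb R^{d+\rho}$ consist of the vectors that sum to zero on each block, pivot included. Identify a functional with the vector of its values on the model, which lies in $Z$. Identify the model point $x_j$ with the projection on $Z$ of the $j$-th standard basis vector. The pairing becomes the usual inner product. We have $\|x_j\|\le1$, and $\|\nu_i\|=O(\sqrt d)$ by Lemma 7(a).

There is an orthogonal decomposition $Z=\mathcal H\oplus\mathcal O\oplus\mathcal E\oplus\mathcal P$, defined as follows.

- $\mathcal H$ consists of the vectors supported on the main coordinates that are independent of $\beta$ and sum to zero over $\xi$ when the other labels are fixed.
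- $\mathcal O$ consists of the vectors supported on the main coordinates that are odd on each block. Its dimension is $rb/2$.
- $\mathcal E$ is the rest of the part of $Z$ supported on the large blocks and their pivots. Its dimension is $rh$.
- $\mathcal P$ is the part supported on the helper and padding blocks, pivots included. Its dimension is $D$.

Put $\mathcal S=\mathcal O\oplus\mathcal E\oplus\mathcal P$. Let $\mathcal G\subset\mathcal O$ be the span of the vectors $g_{AA'}+g_{A'A}$, so that $\dim\mathcal G=\frac12\dim\mathcal O$.

**Lemma 8.** *There is an orthogonal map $U$ of $\mathcal H$ such that, for all $i,j$,*

$$|\langle\nu_i,U^{\pm1}\Pi_{\mathcal H}x_j\rangle|\le1-\ell^{-1}+O(\ell^{-8}).$$

*Proof.* Identify $\mathcal H$ isometrically with $\mathbb R^{h'}\otimes\mathbb R^m\otimes\mathbb R^h\otimes\mathbf 1^\perp$, where $\mathbf 1^\perp\subset\mathbb R^m$. For a main coordinate $j=(u,y;\beta,v,\xi)$,

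$$\Pi_{\mathcal H}x_j=2^{-1/2}\,e_u\otimes e_y\otimes e_v\otimes(e_\xi-\mathbf 1/m).$$

For all other points this projection is zero. By Lemma 7(a) and (b), $\Pi_{\mathcal H}\nu_i=(b+1)\Pi_{\mathcal H}x_i$ for every $i$. Take

$$U=\frac{H'}{\sqrt{h'}}\otimes\frac F{\sqrt m}\otimes\frac H{\sqrt h}\otimes\frac F{\sqrt m}.$$

Since $F\mathbf 1=\pm\sqrt m\,\mathbf 1$, the last factor preserves $\mathbf 1^\perp$, and the quantity to be bounded is at most

$$\frac{b+1}2\cdot\frac1{\sqrt{h'mh}}\Big(\frac1{\sqrt m}+\frac1m\Big)=\sqrt{\frac h{h'}}\Big(1+\frac1b\Big)\Big(1+\frac1{\sqrt m}\Big).$$

Now use (6). $\square$

**Lemma 9.** *For every $i$ we can write $\Pi_{\mathcal S}\nu_i=\mu_i+\omega_i+\theta_i$, where*

- *$\mu_i\in\mathcal G\oplus\mathcal E$ and $\|\mu_i\|=O(\sqrt d)$;*
- *$\omega_i$ belongs to a fixed set $\Omega\subset\mathcal O$ of at most $2\rho$ vectors, each having constant modulus 0 or 1 on the coordinates of each large block;*
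- *$\|\theta_i\|=O(\ell^{-4}\sqrt d)$.*

*Proof.* Put the $\mathcal E$-component into $\mu_i$. By Lemma 7(a), the $\mathcal P$-component has norm $O(\sqrt D)=O(\ell^{-4}\sqrt d)$, and we put it into $\theta_i$.

If $i$ is not main, let $\omega_i=\Pi_{\mathcal O}\nu_i$. If $i$ is a main coordinate of $A$, let $\omega_i$ be minus the sum of $s_{A'}$ over the large blocks $A'\neq A$ that are not partners of $A$. By Lemma 7(b), each block contributes at most two vectors to $\Omega$, and they have the stated moduli.

For main $i$, Lemma 7(a) and (c) give

$$\Pi_{\mathcal O}\nu_i-\omega_i=\frac{b+1}b\sum_{A'}g_{AA'}(i)\,g_{AA'}+\sum_{A'}\tilde g_{AA'}(i)\,\tilde g_{A'A},$$

where $A'$ runs over the partners of $A$. Replacing $(b+1)/b$ by 1 changes this vector by at most 1 in norm. Removing the tildes changes $O(\ell^{-8}d)$ entries, by Lemma 6, each by 2. Put these two changes into $\theta_i$. What remains is $\sum_{A'}g_{AA'}(i)(g_{AA'}+g_{A'A})$. It lies in $\mathcal G$ and has norm $b=O(\sqrt d)$, so we put it into $\mu_i$. $\square$

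### 5.5. Placing the points on a hypersphere

For each large block $A$, let $\pi_A\in\mathcal E$ be 1 at $p_A$, $-1/b$ on the coordinates of $A$, and zero elsewhere. Each helper or padding block $B$ has an even number of points, so it supports a vector $\sigma_B\in\mathcal P$ equal to $\pm1$ at each of them.

The span of $\mathcal G$, $\mathcal E$, $\Omega$ and all the $s_A$ and $\sigma_B$ has dimension at most $\frac12\dim\mathcal O+rh+3\rho$. Since $rh+\rho=o(D)$, it is contained in a subspace $W\subset\mathcal S$ of dimension $\lfloor\frac12\dim\mathcal S\rfloor$. Let $V$ be the orthogonal complement of $W$ in $\mathcal S$. Then $\dim V\ge d/5$.

Put $\eta=\ell^{-2}$ and define

$$Q_0(x)=\|\Pi_{\mathcal H\oplus\mathcal G\oplus\mathcal E}\,x\|^2+\eta^2\|\Pi_{\mathcal S}x\|^2+\frac1d\sum_{\omega\in\Omega}\langle\omega,x\rangle^2 .$$

This form is at most $1+o(1)$ on the model. A main point has squared norm $b/(b+1)$, and its projections on $\mathcal H$, $\mathcal O$ and $\mathcal G$ have squared norms $\frac12(1-1/m)$, $\frac12$ and $\frac14$. With Lemma 9, this shows that $Q_0$ is constant on the main points of each large block. It is also constant on the points of each helper or padding block. We can therefore choose nonnegative coefficients, first $\alpha'_A$ and then $\alpha_A$ and $\alpha_B$, so that

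$$Q(x)=Q_0(x)+\sum_A\big(\alpha'_A\langle\pi_A,x\rangle^2+\alpha_A\langle s_A,x\rangle^2\big)+\sum_B\alpha_B\langle\sigma_B,x\rangle^2$$

equals 3 at every point of the model.

The form $Q$ is positive definite, and $\mathcal H,W,V$ are mutually $Q$-orthogonal. It equals $\|x\|^2$ on $\mathcal H$ and $\eta^2\|x\|^2$ on $V$. Write $|\cdot|$ for the norm given by $Q$ and for its dual norm. Superscripts will denote components of points and restrictions of functionals. Then

$$|x_j^W|\le\sqrt3,\qquad|x_j^V|\le\eta,\qquad|\nu_i^W|=O(\sqrt d),\qquad|\nu_i^V|=O(\eta\sqrt d). \tag{10}$$

To see the last two bounds, use Lemma 9. The functionals $\mu_i$ and $\omega_i$ vanish on $V$, and they have dual norm $O(\sqrt d)$ by the first and third terms of $Q_0$. By the second term, $\theta_i$ has dual norm at most $\|\theta_i\|/\eta=O(\eta\sqrt d)$.

**Lemma 10.** *There are configurations in general position on the hypersphere $\{Q=3\}$ that converge to the model and whose certificates converge to the $\nu_i$.*

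*Proof.* Take the sequence of Lemma 7, in the original coordinates. For each member, we seek a quadratic form $Q'$ equal to 3 at all its points. This is a linear system in $Q'$.

Write $x_{p_c}=-e_c-\varepsilon\psi'_c$. Given $Q'(e_c)=3$, the equation for $p_c$ is equivalent to $2Q'(e_c,\psi'_c)+\varepsilon Q'(\psi'_c)=0$, where $Q'(\cdot,\cdot)$ is the associated bilinear form. Written this way, the system converges to

$$Q'(e_j)=3\ \ (j\in[d]),\qquad Q'(\mathbf 1_B)=3\ \ (B\text{ large or padding}),\qquad Q'(e_c,\psi_c)=0\ \ (c\text{ a helper}).$$

The form $Q$ solves the limiting system, since it makes the helper blocks orthogonal to the large ones. The limiting equations are linearly independent, because each equation of the second or third kind involves an off-diagonal entry of $Q'$ that occurs in no other equation.

A linear system of full row rank has nearby solutions under small changes of its coefficients. So we can choose $Q'\to Q$. Now apply linear maps $\Lambda\to I$ satisfying $Q(\Lambda x)=Q'(x)$. They preserve general position and do not change the limits of the points or the certificates. $\square$

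### 5.6. The second component

**Theorem 11.** *For every sufficiently large $d$, there are $2d+\sqrt{2d}+O(\sqrt d/\log d)$ unit vectors in general position in $\mathbb R^d$ whose SSC graph is disconnected. It remains disconnected under all sufficiently small perturbations of the points.*

*Proof.* Inner products and adjoints in this proof refer to $Q$, and functionals are represented by vectors accordingly. Since $\dim V-\dim W\in\{0,1\}$, there is a map $J:V\to W$ with $JJ^*=I$. The projection $J_0=I-J^*J$ has rank at most 1. Let $R$ be a uniformly random orthogonal map of $V$, and define

$$Tx=Ux^{\mathcal H}+JRx^V+R^*J^*x^W+R^*J_0Rx^V .$$

On $\mathcal S$ this map is a self-adjoint involution. So $T$ is an isometry, and $T^{-1}$ is given by the same formula with $U^{-1}$ in place of $U$. Thus

$$\langle\nu_i,T^{\pm1}x_j\rangle=\langle\nu_i,U^{\pm1}x_j^{\mathcal H}\rangle+\langle J^*\nu_i^W,Rx_j^V\rangle+\langle R\nu_i^V,J^*x_j^W\rangle+\langle R\nu_i^V,J_0Rx_j^V\rangle. \tag{11}$$

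For fixed $p,q\in V$, the spherical cap bound [3, Lemma 2.2] gives

$$\Pr\big(|\langle Rp,q\rangle|>t\,|p|\,|q|\big)\le2e^{-t^2\dim V/2}.$$

For $t=6\sqrt{\ell/d}$ this is at most $2d^{-3}$. Apply it to the second and third terms of (11) for all $i,j$. If $J_0\ne0$, apply it also to each $x_j^V$ and a unit vector spanning the range of $J_0$, to get $|J_0Rx_j^V|\le t|x_j^V|$. There are $O(d^2)$ events, so some $R$ satisfies all the bounds.

For this $R$, (10) shows that the last three terms of (11) are $O(t\eta\sqrt d)=O(\ell^{-3/2})$. With Lemma 8 we obtain

$$|\langle\nu_i,T^{\pm1}x_j\rangle|\le1-\ell^{-1}+O(\ell^{-3/2})<1\qquad\text{for all }i,j. \tag{12}$$

These finitely many inequalities are strict. By Lemma 10, they also hold for the points and certificates of some configuration $X$ in general position on $\{Q=3\}$. Let $Y$ consist of $X$ and $TX$. It lies on the same hypersphere.

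Consider a point of $X$. By (12), its certificate in $X$ is feasible for $Y$. Its minimizer in $X$ is also feasible for $Y$, so its optimal value is unchanged. Every certificate of this point in $Y$ is then a certificate in $X$, where it is unique by Lemma 2. The same argument applies to $TX$, whose certificates are those of $X$ composed with $T^{-1}$. Hence every certificate in $Y$ has modulus less than 1 on the opposite half.

By Proposition 1(a), this remains true on a neighbourhood of $Y$. By (3), no edge joins the two halves for any configuration in that neighbourhood. Choose one in general position on $\{Q=3\}$, and map this hypersphere linearly onto the unit sphere. By (7), the number of points is

$$2(d+\rho)=2d+\sqrt{2d}+O(\sqrt d/\log d).\qquad\square$$

## 6. Conclusion

For noiseless points in general position, the SSC graph is $d$-connected in dimensions $d=2,3$. In every dimension it is connected up to $2d+\sqrt{2d}$ points. For large $d$ this bound is optimal to within $O(\sqrt d/\log d)$ points, even for normalized data, and the examples that show this survive small perturbations.

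The construction is asymptotic and says nothing about $N(d)$ for small $d\ge4$. Theorem 5 also shows that $K\ge2$ components require more than $Kd+\sqrt{K(K-1)d}$ points. We have proved this asymptotically sharp only for $K=2$, and it is natural to ask whether the same holds for every fixed $K$.
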